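# Counterfactual Variance under Interval Observations as a Mixture of Point-Observation Variances in Gaussian Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Gaussian linear structural equation model describes a causal mechanism, and that several of its variables are known only to have fallen in given intervals. We prove that the updated covariance matrix is always a convex combination of the covariance matrices given point observations of subsets of those variables. No smaller closed convex set contains all the updated covariance matrices. This result is the linear case of an exact identity for the covariance of any two continuously differentiable functions with bounded gradients. It gives sharp bounds, over all choices of intervals, on regression bias, on the regret of a linear plan and on the slope of the optimal nonlinear plan. It also shows that a normal vector with nonpositive correlations remains negatively associated on every box. For independent log-concave disturbances, we further prove that the updated covariance matrix is a nonnegative combination of point-observation covariance matrices of Gaussian models with the same path coefficients.

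## 1 INTRODUCTION

Counterfactual questions are often asked about groups described by ranges. An engineer may ask whether items that passed several inspections would have been more uniform had the furnace temperature been adjusted to the raw material. The actual world tells her only that each reading was within its limits. The same kind of evidence arises from eligibility rules in clinical studies and from stratification in epidemiology and economics.

Balke and Pearl (1995) evaluated counterfactuals in Gaussian linear models given point observations. Cai and Kuroki (2005) expressed the counterfactual variance through a total effect and a covariance matrix, and introduced interval observations and optimal plans. Kuroki (2017) treated more general evidence and several treatments. For interval observations, these formulas contain the covariance matrix of a truncated normal distribution. This matrix can be written in terms of normal integrals (Tallis, 1961; Manjunath and Wilhelm, 2012), but such expressions do not show which conclusions of path analysis survive truncation.

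Two kinds of structural results are available. With one truncated variable, the covariance matrix interpolates between the unconditional and the conditional one. Elwert and Segarra (2020) used this fact to obtain exact selection biases. With several truncated variables, it lies between these two matrices in the positive semidefinite order, the upper bound being due to Brascamp and Lieb (1976). That order does not even determine the sign of the covariance of two truncated variables. The representation of Helffer and Sjöstrand (1994) is exact, but it involves the inverse of a differential operator.

In this paper, we reduce interval observations to point observations. Let the disturbances be jointly normal, and let $R_1,\dots,R_m$ be observed to lie in intervals. Write $\Sigma_{\cdot[r]}$ for the updated covariance matrix of all variables, and $\Sigma_{\cdot S}$ for their covariance matrix given the exact values of $R_i$, $i\in S$. We prove that

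$$\Sigma_{\cdot[r]}=\sum_{S\subseteq\{1,\dots,m\}}p_S\,\Sigma_{\cdot S},\qquad p_S\ge0,\quad\sum_Sp_S=1. \tag{1}$$

Thus, for second moments, interval observations act as point observations of a random subset of the variables. There is no restriction on the path diagram, the correlations, the number of intervals or their positions. We obtain (1) from an identity which also covers smooth nonlinear plans (Theorem 1), and we then extend (1) to independent log-concave disturbances (Theorem 2).

The proof combines four known devices: the duplication of variables (Ginibre, 1970), the Gaussian covariance identity (Houdré et al., 1998), the expansion of a posterior into $2^m$ restricted regressions (Leamer and Chamberlain, 1976), and the passage from one to three squared normal vectors in Royen's (2014) proof of the Gaussian correlation inequality (see also Latała and Matlak, 2015). We have not found Theorem 1, or formula (1) for general $m$, in the literature.

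## 2 LINEAR STRUCTURAL EQUATION MODEL

### 2.1 PATH DIAGRAM AND PLANS

Let $V=(V_1,\dots,V_n)'$ be the vertices of a directed acyclic graph, and suppose that

$$V=AV+\epsilon, \tag{2}$$

where $A_{ij}$ is zero unless $V_j$ is a parent of $V_i$. Until section 3.3, $\epsilon$ is normal with a positive definite covariance matrix. Its components may be correlated.

Let $X$ be a treatment, $Y$ a response, $\tau$ the total effect of $X$ on $Y$, and $W$ a set of nondescendants of $X$. A *plan* replaces the equation of $X$ by $X=x_0+\pi(W)$ and keeps the disturbances. It is *linear* if $\pi(W)=aW$. A plan leaves $W$ unchanged, and the change in $X$ propagates linearly to $Y$. Hence the counterfactual response is

$$Y^*=Y-\tau X+\tau\{x_0+\pi(W)\}. \tag{3}$$

Since $Y^*$ is a function of the actual variables, it suffices to study covariances of functions of $V$ given the observations.

### 2.2 OBSERVATIONS

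**DEFINITION 1 (LOG-CONCAVE OBSERVATION)**

Let $V\sim N(\mu,\Sigma)$, where $\Sigma$ may be singular. Let $R_i=l_i'V$, $i=1,\dots,m$, be linear forms with positive variances, which may be linearly dependent. Let $s_i:\mathbb R\to[0,\infty)$ be bounded and log-concave, and put

$$s(v)=\prod_{i=1}^ms_i(l_i'v),\qquad c=E[s(V)].$$

We assume $c>0$. The *updated law* has density $s/c$ with respect to the law of $V$, and is indicated by the subscript $[r]$. □

An *interval observation* is the case where the $R_i$ are distinct variables of model (2) and each $s_i$ is the indicator of an interval of positive length, possibly unbounded. Definition 1 also covers logistic and probit selection. An additional point observation is handled by conditioning on it first, since singular laws are allowed.

For $S\subseteq\{1,\dots,m\}$, let

$$R_S=(R_i)_{i\in S},\qquad d_S=\det\operatorname{cov}(R_S),\qquad\Sigma_{\cdot S}=\operatorname{cov}(V\mid R_S),$$

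with $d_\emptyset=1$. The matrix $\Sigma_{\cdot S}$ does not depend on the value of $R_S$. Its entries are written $\sigma_{xy\cdot S}$, and $\beta_{yx\cdot S}=\sigma_{xy\cdot S}/\sigma_{xx\cdot S}$. Coefficient vectors of multiple regressions are written $B_{yw\cdot S}$.

For interval observations, we say that we *shrink to $S$* when the intervals with $i\in S$ shrink to points and the others are the whole line. The vector $V$ is an affine function of $R_S$ plus an independent residual with covariance matrix $\Sigma_{\cdot S}$. Therefore, shrinking to $S$ gives $\Sigma_{\cdot[r]}\to\Sigma_{\cdot S}$.

We call a function on $\mathbb R^n$ *regular* if it is $C^1$ with a bounded gradient. For independent $\xi,\eta\sim N(0,C)$, put $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\eta$. The Gaussian covariance identity (Houdré et al., 1998) states that, for regular $F$ and $H$,

$$\operatorname{cov}(F(\xi),H(\xi))=\int_0^1E\big[\nabla F(\xi)'\,C\,\nabla H(\xi_\rho)\big]\,d\rho. \tag{4}$$

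## 3 COUNTERFACTUAL ANALYSIS

### 3.1 REDUCTION TO POINT OBSERVATIONS

We first derive two identities for a centered normal vector with symmetric weights. We then reduce a general observation to this case.

#### 3.1.1 SYMMETRIC WEIGHTS

Let $\xi,\eta,\zeta$ be independent $N(0,\Sigma)$ vectors. Define

$$q_i(v)=\tfrac12(l_i'v)^2,\qquad q=(q_1,\dots,q_m)',\qquad Q=q(\xi)+q(\eta)+q(\zeta).$$

For $\lambda\in[0,\infty)^m$, let $\lambda^S=\prod_{i\in S}\lambda_i$. The Gaussian integral and the expansion of a determinant in principal minors give

$$E\,e^{-\lambda'q(\xi)}=\Delta(\lambda)^{-1/2},\qquad\Delta(\lambda)=\det\{I+\operatorname{diag}(\lambda)\operatorname{cov}(R)\}=\sum_Sd_S\lambda^S. \tag{5}$$

Reweighting the law of $\xi$ by $\Delta(\lambda)^{1/2}e^{-\lambda'q(\xi)}$ gives a centered normal law. Let $\Sigma(\lambda)$ be its covariance matrix. Let $E_\lambda$ denote expectation when $\xi,\eta,\zeta$ are independent with this law.

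Now add one more form $R_0=b'V$, with parameter $\lambda_0\ge0$. The principal minor indexed by $S\cup\{0\}$ is $d_S\,b'\Sigma_{\cdot S}b$. We can evaluate the expectation in (5) for the enlarged family either directly or by first reweighting with $\lambda$. The two results give

$$\Delta(\lambda)+\lambda_0\sum_Sd_S\lambda^S\,b'\Sigma_{\cdot S}b=\Delta(\lambda)\{1+\lambda_0\,b'\Sigma(\lambda)b\}.$$

Since $b$ is arbitrary,

$$\Delta(\lambda)\,\Sigma(\lambda)=\sum_Sd_S\lambda^S\,\Sigma_{\cdot S}. \tag{6}$$

For $C^1$ functions $g_1,\dots,g_m$ on $[0,\infty)$, write

$$g(z)=\prod_ig_i(z_i),\qquad D_Sg(z)=\prod_{i\in S}\{-g_i'(z_i)\}\prod_{i\notin S}g_i(z_i).$$

**LEMMA 1**

*Suppose that all $g_i$ and their derivatives are bounded. Then, for bounded measurable $k$,*

$$E[k(\xi)\,g(q(\xi))]=\sum_Sd_S\,E[k(\xi)\,D_Sg(Q)]. \tag{7}$$

*If $F$ and $H$ are regular and $F$ is odd, then*

$$E[F(\xi)H(\xi)\,g(q(\xi))]=\sum_Sd_S\int_0^1E\big[\nabla F(\xi)'\,\Sigma_{\cdot S}\,\nabla H(\xi_\rho)\,D_Sg(Q)\big]\,d\rho. \tag{8}$$

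*Proof.* First let $g_i(z)=e^{-\lambda_iz}$, so that $D_Sg(Q)=\lambda^Se^{-\lambda'Q}$. By (5), the right side of (7) is

$$\Delta(\lambda)\cdot\Delta(\lambda)^{-3/2}E_\lambda[k(\xi)]=\Delta(\lambda)^{-1/2}E_\lambda[k(\xi)],$$

which is the left side. By (6), the right side of (8) is

$$\Delta(\lambda)\cdot\Delta(\lambda)^{-3/2}\int_0^1E_\lambda\big[\nabla F(\xi)'\,\Sigma(\lambda)\,\nabla H(\xi_\rho)\big]\,d\rho .$$

Since $F$ is odd, $E_\lambda[F(\xi)]=0$. By (4), the last display therefore equals $\Delta(\lambda)^{-1/2}E_\lambda[F(\xi)H(\xi)]$, which is the left side of (8).

Both identities are linear in each $g_i$. Hence they hold when every $g_i$ is a polynomial in $e^{-z}$.

If $g_i$ is $C^1$ with compact support in $[0,\infty)$, then $g_i(z)=G_i(e^{-z})$ with $G_i\in C^1[0,1]$. Approximating $G_i$ by polynomials in $C^1[0,1]$ approximates both $g_i$ and $g_i'$ uniformly. So the identities hold for such functions.

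In general, replace $g_i(z)$ by $g_i(z)\chi(z/j)$, where $\chi$ is smooth, compactly supported and equal to one near zero. Let $j\to\infty$ and use dominated convergence. □

The factor $D_Sg$ is nonnegative whenever the $g_i$ are nonnegative and nonincreasing. This sign is what produces a mixture.

#### 3.1.2 GENERAL OBSERVATIONS

Assume first that each $s_i$ is $C^2$ with bounded first and second derivatives. Let $V_+$ and $V_-$ be independent $N(\mu,\Sigma)$ vectors, and put

$$M=\frac{V_++V_-}{2},\qquad\xi=\frac{V_+-V_-}{\sqrt2}.$$

Then $\xi\sim N(0,\Sigma)$ is independent of $M$, and $V_\pm=M\pm\xi/\sqrt2$. Moreover,

$$s(V_+)s(V_-)=g^M(q(\xi)),\qquad g_i^M(z)=s_i(l_i'M+\sqrt z)\,s_i(l_i'M-\sqrt z).$$

The function $u\mapsto s_i(l_i'M+u)s_i(l_i'M-u)$ is even and log-concave, so $g_i^M$ is nonincreasing. The same function is $C^2$ with a second derivative bounded uniformly in $M$, and its first derivative vanishes at zero. Hence $g_i^M$ is $C^1$ on $[0,\infty)$, with a derivative bounded uniformly in $M$. We may therefore apply Lemma 1 for each $M$ and then integrate over $M$.

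Take two further independent $N(0,\Sigma)$ vectors $\eta$ and $\zeta$, and an independent $\rho$ uniform on $[-1,1]$. Define a measure $\nu$ for $(M,\xi,\eta,\zeta,\rho,\mathcal S)$ by giving $\mathcal S=S$ the density

$$c^{-2}\,d_S\,D_Sg^M(Q)\ \ge 0 \tag{9}$$

with respect to the law of $(M,\xi,\eta,\zeta,\rho)$. Put

$$V^{(1)}=M+\xi/\sqrt2,\qquad V^{(2)}=M+\xi_\rho/\sqrt2 .$$

By (7), for bounded measurable $k$,

$$\int k(V^{(1)})\,d\nu=c^{-2}E[k(V_+)s(V_+)s(V_-)]=E_{[r]}[k(V)].$$

Thus $\nu$ is a probability measure, and under it $V^{(1)}$ has the updated law.

For fixed $\rho$, the reflection

$$(\xi,\eta)\mapsto\big(\rho\xi+\sqrt{1-\rho^2}\,\eta,\ \sqrt{1-\rho^2}\,\xi-\rho\eta\big)$$

preserves both $Q$ and the normal law of $(\xi,\eta)$. Therefore it preserves $\nu$. It also exchanges $V^{(1)}$ and $V^{(2)}$.

Next, let $f$ and $h$ be regular. We have

$$\operatorname{cov}_{[r]}(f(V),h(V))=c^{-2}E\big[\{f(V_+)-f(V_-)\}\,h(V_+)\,g^M(q(\xi))\big].$$

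Apply (8) with

$$F(\xi)=f(M+\xi/\sqrt2)-f(M-\xi/\sqrt2),\qquad H(\xi)=h(M+\xi/\sqrt2),$$

where $F$ is odd. The covariance becomes

$$\frac12\int_0^1E_\nu\Big[\big\{\nabla f(M+\xi/\sqrt2)+\nabla f(M-\xi/\sqrt2)\big\}'\,\Sigma_{\cdot\mathcal S}\,\nabla h(M+\xi_t/\sqrt2)\Big]\,dt .$$

In the term containing $M-\xi/\sqrt2$, replace $\xi$ by $-\xi$. This preserves $\nu$ and changes $\xi_t$ to $\xi_{-t}$. The two terms then combine into an average over $t\in[-1,1]$, which equals

$$E_\nu\big[\nabla f(V^{(1)})'\,\Sigma_{\cdot\mathcal S}\,\nabla h(V^{(2)})\big].$$

It remains to remove the smoothness assumption. Convolve each $s_i$ with the $N(0,1/j)$ density. The resulting functions are log-concave (Prékopa, 1973), are bounded uniformly in $j$, and have bounded derivatives. As $j\to\infty$, they converge to $s_i$ except possibly at the two endpoints of its support. Since $R_i$ has no atoms, dominated convergence shows that the updated laws converge in total variation, and that the covariances of regular functions converge.

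The corresponding triples $(V^{(1)},V^{(2)},\mathcal S)$ are tight, because the laws of $V^{(1)}$ and $V^{(2)}$ converge and $\mathcal S$ takes finitely many values. Choose a weakly convergent subsequence, which does not depend on $f$ or $h$. The symmetry passes to the limit. So does the last expectation, whose integrand is bounded and continuous. We have proved the following result.

**THEOREM 1**

*For every log-concave observation of a normal vector $V$, there exist random vectors $V^{(1)},V^{(2)}$ and a random set $\mathcal S\subseteq\{1,\dots,m\}$ with the following properties.*

1. *Each of $V^{(1)}$ and $V^{(2)}$ has the updated law, and exchanging them does not change the law of the triple.*
2. *For all regular $f$ and $h$,*

$$\operatorname{cov}_{[r]}(f(V),h(V))=E\big[\nabla f(V^{(1)})'\,\Sigma_{\cdot\mathcal S}\,\nabla h(V^{(2)})\big]. \tag{10}$$

*In particular, linear $f$ and $h$ give (1), with $p_S=P(\mathcal S=S)$.* □

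Taking $f=h$ to be the function in (3) gives the counterfactual variance of any plan with regular $\pi$. For a linear plan,

$$\operatorname{var}_{[r]}(Y^*)=\sum_Sp_S\,v_S(a),\qquad v_S(a)=\operatorname{var}(Y-\tau X+\tau aW\mid R_S). \tag{11}$$

Here $v_S(a)$ is the point-observation formula of Cai and Kuroki (2005). The same weights serve for every treatment, response and plan.

### 3.2 PROPERTIES

Unless stated otherwise, we consider interval observations in the Gaussian model (2). The variables $R_1,\dots,R_m$ are fixed and their intervals vary.

**(I) Linear inequalities.** By (1) and by shrinking to each $S$, the closed convex hull of the matrices $\Sigma_{\cdot[r]}$ is exactly the polytope

$$\operatorname{conv}\{\Sigma_{\cdot S}:S\subseteq\{1,\dots,m\}\}.$$

Hence a non-strict linear inequality among variances and covariances holds for all intervals if and only if it holds for point observations of all subsets. In particular, one linear plan is at least as good as another for all intervals if and only if it is so for every $S$.

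The bounds $\operatorname{cov}(V\mid R)\preceq\Sigma_{\cdot[r]}\preceq\Sigma$ follow from (1). Moreover, (10) and the Cauchy–Schwarz inequality give

$$\operatorname{var}_{[r]}f(V)\le E\big[\nabla f(V^{(1)})'\,\Sigma_{\cdot\mathcal S}\,\nabla f(V^{(1)})\big].$$

This refines the Brascamp–Lieb bound with the constant matrix $\Sigma$, and is an equality for linear $f$.

**(II) Selection bias and residual confounding.** If $X$ is not among the $R_i$, then (1) gives

$$\frac{\sigma_{xy\cdot[r]}}{\sigma_{xx\cdot[r]}}=\sum_S\frac{p_S\,\sigma_{xx\cdot S}}{\sigma_{xx\cdot[r]}}\,\beta_{yx\cdot S}. \tag{12}$$

Thus the regression coefficient in the observed group lies between $\min_S\beta_{yx\cdot S}$ and $\max_S\beta_{yx\cdot S}$. Shrinking shows that both bounds are sharp.

The same argument applies to an instrumental variable $Z$, provided that the $\sigma_{zx\cdot S}$ are nonzero and have a common sign. The ratio $\sigma_{zy\cdot[r]}/\sigma_{zx\cdot[r]}$ is then a weighted average of the ratios $\sigma_{zy\cdot S}/\sigma_{zx\cdot S}$. This carries the interpolation used by Elwert and Segarra (2020) to any number of selection variables.

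The intermediate subsets cannot be omitted. Let

$$X=R_1+R_2+\epsilon_x,\qquad Y=\tau X+R_1-R_2+\epsilon_y,$$

where $R_1,R_2,\epsilon_x,\epsilon_y$ are independent standard normal variables. The crude and the fully adjusted coefficients both equal $\tau$. However, the sharp bounds under interval stratification are $\tau\pm1/2$.

**(III) Regret of a linear plan.** Write $v_{[r]}(a)$ for the variance in (11), and let $\mathcal B$ be any nonempty family of linear plans. Then

$$\sup_{\text{intervals}}\Big\{v_{[r]}(a)-\inf_{b\in\mathcal B}v_{[r]}(b)\Big\}=\max_S\Big\{v_S(a)-\inf_{b\in\mathcal B}v_S(b)\Big\}. \tag{13}$$

Indeed, for each $b$, equation (11) bounds $v_{[r]}(a)-v_{[r]}(b)$ by the right side. Conversely, shrinking to $S$ approaches $v_S(a)-v_S(b)$ for every $S$ and $b$.

The linear plan with the smallest worst-case regret therefore minimizes a maximum of $2^m$ convex quadratic functions. These functions depend only on $\tau$ and on the covariance matrix of $X,Y,W,R$. When these variables are observed, the criterion is identifiable whenever $\tau$ is.

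**(IV) The optimal nonlinear plan.** Suppose that $\tau\ne0$ and that $W$ contains none of the $R_i$. By (3), the plan which minimizes the counterfactual variance among all measurable plans is, up to a constant,

$$\check\pi(w)=-\tau^{-1}E_{[r]}[Y-\tau X\mid W=w].$$

Given a point observation of $R_S$ instead, the optimal plan is linear, with coefficient $\check a_S=B_{xw\cdot S}-B_{yw\cdot S}/\tau$. We show that

$$\frac{\partial\check\pi}{\partial w}(w)\in\operatorname{conv}\{\check a_S:S\subseteq\{1,\dots,m\}\}\qquad\text{for every }w. \tag{14}$$

Let $K=\Sigma^{-1}$, and let $N$ index the variables outside $W$. In the conditional density of $V_N$ given $W=w$, the arguments $v$ and $w$ interact only through the factor $\exp(-v'K_{NW}w)$. Differentiation under the integral sign gives

$$\frac{\partial}{\partial w}E[V_N\mid w,\ \cdot\ ]=-\operatorname{cov}(V_N\mid w,\ \cdot\ )\,K_{NW},$$

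where the dot stands for either the interval observation or a point observation of $R_S$. Apply (1) to the conditional law given $W=w$. Since $Y-\tau X$ is linear in $V_N$, this proves (14).

Shrinking to $S$ makes the derivative tend to $\check a_S$. Thus $\check\pi$ is nondecreasing in $W_j$ for all intervals if and only if the $j$th entry of every $\check a_S$ is nonnegative. The smallest Lipschitz constant valid for all intervals is $\max_S\|\check a_S\|$.

**(V) Monotone dependence.** Let $I$ and $J$ be sets of indices. Then

$$\operatorname{cov}_{[r]}(f(V_I),h(V_J))\ge0$$

holds for all intervals and all nondecreasing regular $f,h$ if and only if $\sigma_{ij\cdot S}\ge0$ for all $i\in I$, $j\in J$ and $S$. Sufficiency follows from (10). Necessity follows by taking coordinate functions and shrinking. The statement also holds with both inequalities reversed. Sufficiency extends to bounded measurable nondecreasing functions by mollification, because the updated law has a density.

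The case without observations is due to Pitt (1982) and Joag-Dev et al. (1983).

**(VI) Negative dependence.** Suppose that $\sigma_{ij}\le0$ for all $i\ne j$. Conditioning on $V_k$ replaces $\sigma_{ij}$ by

$$\sigma_{ij}-\sigma_{ik}\sigma_{jk}/\sigma_{kk}\le0 .$$

By induction, $\sigma_{ij\cdot S}\le0$ for all $i\neq j$ and all $S$. By (V), nondecreasing functions of disjoint sets of coordinates are nonpositively correlated on every box. That is, *the truncated vector is negatively associated*. Joag-Dev and Proschan (1983) proved this for the untruncated vector.

The theorem also determines which nonsingular normal laws are *strongly multivariate reverse rule* in the sense of Karlin and Rinott (1980); see also Karlin and Rinott (1983). Partition the indices into $J$ and $N$. Multiply the normal density by log-concave functions of the individual coordinates in $N$, and integrate these coordinates out. The property requires that the resulting function $\psi(v_J)$, if not identically zero, always satisfies $\partial_i\partial_j\log\psi\le0$ for $i\ne j$.

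A log-concave function is an exponential times a bounded log-concave function, and exponential factors only shift the normal mean. So we may use Theorem 1 given $V_J=v_J$, with $S\subseteq N$. It yields

$$\nabla^2\log\psi=-K_{JJ}+K_{JN}\operatorname{cov}_{[r]}(V_N\mid v_J)K_{NJ}=-\sum_Sp_S\big[\operatorname{cov}(V_{J\cup S})^{-1}\big]_{JJ}.$$

The last equality uses the Schur complement formula for a marginal precision matrix. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence *a nonsingular normal law is strongly multivariate reverse rule if and only if all its correlations are nonpositive*. Necessity follows from the bivariate marginals.

**(VII) The weights.** Let $R_i$ be observed in an interval of length $\ell_i$. Its updated variance is at most $\ell_i^2/4$. By (1), that variance is at least $P(i\notin\mathcal S)\operatorname{var}(R_i\mid R_j,\,j\ne i)$. Therefore

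$$P(i\notin\mathcal S)\le\frac{\ell_i^2}{4\operatorname{var}(R_i\mid R_j,\,j\ne i)} .$$

For smooth selection, (9) gives the weights explicitly. Suppose that $s_i=e^{-U_i}$ is $C^2$ with bounded first and second derivatives. Then $D_Sg^M(Q)=\lambda^Sg^M(Q)$, where $\lambda_i$ is the average of $U_i''$ over the interval with endpoints $l_i'M\pm\sqrt{Q_i}$. By (6), averaging over $\mathcal S$ replaces $\Sigma_{\cdot\mathcal S}$ in (10) by $\Sigma(\lambda)$. This is the covariance matrix given measurements of the $R_i$ with independent normal errors of variances $1/\lambda_i$. For example, standard logistic selection has $U_i''\le1/4$. It therefore acts on covariances as a mixture of measurements with error variances at least 4.

### 3.3 EXTENSION TO LOG-CONCAVE DISTURBANCES

We now drop normality. Let the disturbances in (2) be independent, with log-concave densities $\varphi_1,\dots,\varphi_n$. Let $T$ and $R$ be disjoint sets of variables, and suppose that we observe $T=t$ and intervals for $R$. The set $T$ may be empty. The updated law has a density on the affine subspace $\{T=t\}$ proportional to

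$$s(v)\prod_{i=1}^n\varphi_i(\epsilon_i(v)),\qquad\epsilon(v)=(I-A)v. \tag{15}$$

We assume that (15) has a positive integral. Log-concave densities are bounded and have exponentially decreasing tails, so all its moments are finite.

For comparison, consider the model with the same path coefficients and independent standard normal disturbances. In that model, define

$$\Gamma_{J,S}=\operatorname{cov}(V\mid T,R_S,\epsilon_J),\qquad J\subseteq\{1,\dots,n\}.$$

Equivalently, $\Gamma_{J,S}$ is the covariance matrix given point observations of $T$ and $R_S$ when the disturbances in $J$ have variance zero and the others have variance one.

Multiply (15) by $\exp(-\delta\|\epsilon(v)\|^2/2)$, where $\delta>0$. The resulting law arises from $N(0,\delta^{-1}I)$ disturbances by conditioning on $T=t$ and then making a log-concave observation. The observed forms are the $R_j$, with functions $s_j$, and the $\epsilon_i$, with functions $\varphi_i$. A form which is constant on $\{T=t\}$ contributes a positive constant and can be dropped.

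Theorem 1 therefore applies, and every point-observation covariance matrix in it has the form $\delta^{-1}\Gamma_{J,S}$. In particular, the covariance matrix of the modified law belongs to the cone generated by the $\Gamma_{J,S}$.

As $\delta\to0$, the covariances of regular functions converge to those under (15), by dominated convergence. A finitely generated cone is closed, and nonnegativity of (10) is preserved in the limit. Thus we obtain the following result.

**THEOREM 2**

*Let the disturbances be independent with log-concave densities, and let (15) have a positive integral. Then there are constants $c_{J,S}\ge0$ such that*

$$\operatorname{cov}_{[r]}(V\mid T=t)=\sum_{J,S}c_{J,S}\,\Gamma_{J,S}. \tag{16}$$

*Moreover, if regular functions $f,h$ satisfy $\nabla f(v)'\,\Gamma_{J,S}\,\nabla h(\tilde v)\ge0$ for all $v,\tilde v,J,S$, then $\operatorname{cov}_{[r]}(f(V),h(V)\mid T=t)\ge0$.* □

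### 3.4 PROPERTIES

**(I) Gaussian path analysis is sufficient.** Fix the path coefficients, the sets $T$ and $R$, and a symmetric matrix $C$. The following statements are equivalent.

1. $\operatorname{tr}\{C\operatorname{cov}(V\mid T,R_S)\}\ge0$ for every $S$ and all independent normal disturbances with positive variances.
2. $\operatorname{tr}\{C\operatorname{cov}_{[r]}(V\mid T=t)\}\ge0$ for all independent log-concave disturbances, and all $t$ and intervals for which (15) has a positive integral.

Statement 2 implies statement 1 by shrinking. For the converse, give the disturbances in $J$ variance $\kappa/(1+\kappa)$ and the others variance one. For covariances, this amounts to measuring $\epsilon_J$ in the standard normal model with independent errors of variance $\kappa$. As $\kappa\to0$, the covariance matrix given $T$ and $R_S$ therefore tends to $\Gamma_{J,S}$. Hence $\operatorname{tr}(C\Gamma_{J,S})\ge0$, and (16) gives statement 2.

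The sign of a covariance, a bound on a regression coefficient, and the comparison of two linear plans can each be written in this form. If such a conclusion is established for Gaussian point observations of all subsets and for all disturbance variances, it holds for log-concave disturbances and interval observations.

**(II) Log-concavity cannot be dropped.** Let $Y=\tau X+\epsilon_y$ with $\tau>0$, and let $R=(X,Y)$. In every Gaussian model,

$$0\le\sigma_{xy\cdot S}\le\tau\sigma_{xx\cdot S}\qquad\text{for all }S.$$

By (I), the regression coefficient on every rectangle of positive probability lies in $[0,\tau]$ when $X$ and $\epsilon_y$ are independent and log-concave.

Now let $X$ be normal, and let $\epsilon_y$ have a positive $C^2$ density $\varphi$ with $(\log\varphi)''(u)>0$ at some $u$. The joint density $\psi$ of $(X,Y)$ satisfies

$$\partial_x\partial_y\log\psi=-\tau(\log\varphi)''(y-\tau x)<0$$

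on a small square around $(0,u)$. The covariance on that square is a positive multiple of

$$\int_{x<\tilde x,\ y<\tilde y}(\tilde x-x)(\tilde y-y)\{\psi(x,y)\psi(\tilde x,\tilde y)-\psi(x,\tilde y)\psi(\tilde x,y)\},$$

which is negative. Thus every positive $C^2$ density which is not log-concave violates (16), already in a diagram with one arrow.

## 4 DISCUSSION

Interval observations destroy normality, but in a Gaussian linear model their effect on covariances is still governed by ordinary partial covariances. We first proved an identity in which the intervals are replaced by a random set of point observations. It gives exact criteria for comparing linear plans, bounding regression bias and determining the direction of an optimal plan, without evaluating any truncated normal integral. We then showed that Gaussian point observations also govern the covariances of models with independent log-concave disturbances. These results concern covariances: the updated law itself is in general not a mixture of the point-conditioned normal laws.

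Three questions remain open. First, we have determined the closed convex hull of the attainable covariance matrices, but not the attainable set itself. Second, the sharp bounds range over $2^m$ subsets, and it would be useful to know for which path diagrams they can be computed efficiently. Third, Theorem 1 allows nonlinear plans and nonlinear functions of the variables, but the observed quantities must be linear in the disturbances. An analogue for interval observations in nonlinear structural equation models would require a new argument.

## REFERENCES

Balke, A. and Pearl, J. (1995). Counterfactuals and Policy Analysis in Structural Models, *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*.

Brascamp, H. J. and Lieb, E. H. (1976). On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation, *Journal of Functional Analysis*, **22**, 366-389.

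Cai, Z. and Kuroki, M. (2005). Counterfactual Reasoning in Linear Structural Equation Models, *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*.

Elwert, F. and Segarra, E. (2020). Instrumental Variables with Treatment-Induced Selection: Exact Bias Results, arXiv:2005.09583.

Ginibre, J. (1970). General Formulation of Griffiths' Inequalities, *Communications in Mathematical Physics*, **16**, 310-328.

Helffer, B. and Sjöstrand, J. (1994). On the Correlation for Kac-like Models in the Convex Case, *Journal of Statistical Physics*, **74**, 349-409.

Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, Correlation Identities, and Inequalities for Infinitely Divisible Variables, *Journal of Fourier Analysis and Applications*, **4**, 651-668.

Joag-Dev, K., Perlman, M. D. and Pitt, L. D. (1983). Association of Normal Random Variables and Slepian's Inequality, *Annals of Probability*, **11**, 451-455.

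Joag-Dev, K. and Proschan, F. (1983). Negative Association of Random Variables with Applications, *Annals of Statistics*, **11**, 286-295.

Karlin, S. and Rinott, Y. (1980). Classes of Orderings of Measures and Related Correlation Inequalities II. Multivariate Reverse Rule Distributions, *Journal of Multivariate Analysis*, **10**, 499-516.

Karlin, S. and Rinott, Y. (1983). M-Matrices as Covariance Matrices of Multinormal Distributions, *Linear Algebra and Its Applications*, **52-53**, 419-438.

Kuroki, M. (2017). Counterfactual Reasoning with Disjunctive Knowledge in a Linear Structural Equation Model, arXiv:1707.09506.

Latała, R. and Matlak, D. (2015). Royen's Proof of the Gaussian Correlation Inequality, arXiv:1512.08776.

Leamer, E. E. and Chamberlain, G. (1976). A Bayesian Interpretation of Pretesting, *Journal of the Royal Statistical Society, Series B*, **38**, 85-94.

Manjunath, B. G. and Wilhelm, S. (2012). Moments Calculation for the Doubly Truncated Multivariate Normal Density, arXiv:1206.5387.

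Pitt, L. D. (1982). Positively Correlated Normal Variables Are Associated, *Annals of Probability*, **10**, 496-499.

Prékopa, A. (1973). On Logarithmic Concave Measures and Functions, *Acta Scientiarum Mathematicarum*, **34**, 335-343.

Royen, T. (2014). A Simple Proof of the Gaussian Correlation Conjecture Extended to Multivariate Gamma Distributions, *Far East Journal of Theoretical Statistics*, **48**, 139-145.

Tallis, G. M. (1961). The Moment Generating Function of the Truncated Multi-normal Distribution, *Journal of the Royal Statistical Society, Series B*, **23**, 223-229.
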